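# A Classification of the Games in Which Superfluous Information Can Be Removed from an Agent

Claude

*Autonomous unpublished manuscript*

**Abstract.** If an agent succeeds in an environment, one would like to replace it by a successful agent whose complexity is only their mutual information. The known bounds pay either for the time needed to compute the environment or for its information about the halting problem. We prove that neither payment is needed unless the game contains long ladders or pseudoplanes of large order. This yields a trichotomy for every class of decidable games defined by finitely many forbidden patterns. The simplest successful agent is bounded by the mutual information, or only by a larger multiple of it, or it can be as complex as the whole environment while the information is logarithmic. We also treat games whose interactions are only enumerable, and we determine the exact multiple for classes closed under deleting interactions.

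## 1 Introduction

Algorithmic Information Theory has two basic measures of the simplicity of a string $x$. One is the length $K(x)$ of its shortest program. The other is its universal prior $\mathbf m(x)$, the probability that a random program prints it. The Coding Theorem says that they agree [LV08]. A task usually has many solutions, however, and for sets of solutions the two measures can disagree. Complicated agents may have a large combined probability of success although no simple agent succeeds.

Epstein and Betke [EB11] studied this question for agents represented as sets of strings, which interact when they intersect. They used a covering lemma of Vereshchagin and Vitányi [VV10] to show that if $B$ interacts with $A$, then so does some $B'$ whose complexity is about the mutual information $I(A:B)$. The rest of the information in $B$ is superfluous. Their error term contains the logarithm of the Levin complexity of $A$, so it grows with the time needed to compute $A$. They raised the possibility of using Kolmogorov complexity there, by extending the covering lemma to sets whose elements are enumerated. Epstein and Levin [EL11, Lev16] later obtained a bound whose error is the information that the set of solutions has about the halting problem. They also observed that the set of incompressible strings of a given length makes some such error necessary. This leaves the question of which games admit a bound for *every* environment.

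In this paper we answer that question in terms of the finite patterns of interaction in a game (Sec. 2). After some background (Sec. 3), we give procedures that select few players while environments are being enumerated (Sec. 4). We show that superfluous information can be removed whenever two patterns, ladders and pseudoplanes, are bounded (Th. 1). If only ladders are bounded, it can be removed up to a constant factor (Th. 2). Together with lower bounds (Th. 3), this gives our main result, a classification of all classes of decidable games defined by finitely many forbidden patterns (Th. 4). The bound proposed in [EB11] holds exactly when some forbidden pattern is nested and some forbidden pattern is a forest. For enumerable interactions (Sec. 6), we identify the optimal factor of a sparse class through its Turán exponent (Th. 5), and we characterize the classes that have any factor (Th. 6).

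## 2 Interaction Patterns

### 2.1 Games

A *game* $G$ consists of an enumerable space $\mathcal A$ of environments, an enumerable space $\mathcal B$ of players, and a relation of *interaction* between them. Environments and players are finite objects. We write $W_A$ for the set of players that interact with $A$.

The game is *decidable* if an algorithm decides interaction on $\mathcal A\times\mathcal B$. It is *enumerable* if the interacting pairs can be enumerated. In the representation of [EB11], $A$ and $B$ are finite sets of strings and interaction means $A\cap B\ne\emptyset$. This gives a decidable game when the sets are given as lists, and an enumerable game when they are given by programs that enumerate them. All our counterexamples are intersection games of these two kinds.

A *pattern* is a finite bipartite graph with an environment side and a player side. Its *size* is the number of vertices on its larger side. A game *contains* a pattern if some of its environments and players have exactly these interactions, so containment preserves both edges and non-edges. A *subgraph*, in contrast, may be obtained by deleting edges as well as vertices.

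A game has *growth* $(a,d)$, for reals $a,d\ge1$, if for each set $S$ of $m\ge1$ players there are at most $(am)^d$ distinct sets $W_A\cap S$. Its *VC dimension* is the largest size of a set $S$ all of whose subsets have this form. By Sauer's lemma [Sau72], VC dimension at most $d$ allows at most $(m+1)^d$ such sets, and so gives growth $(2,d)$.

### 2.2 Ladders and Pseudoplanes

A *ladder* of length $t$ consists of environments $A_1,\dots,A_t$ and players $B_1,\dots,B_t$ such that $A_i$ interacts with $B_j$ exactly when $i\le j$. A game with no ladder longer than $t$ has VC dimension at most $t$.

A *square* consists of two environments and two players with all four interactions. A *pseudoplane* is a nonempty pattern with no square. Its *order* is its minimum degree.

*Example 1 (Ratings).* Suppose that a chess player beats exactly those opponents whose rating is at most her own, and that interaction means winning. Then $t$ different ratings give a ladder of length $t$.

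*Example 2 (Openings).* Suppose that each player knows one opening, and each opponent loses to a certain set of openings. If no two opponents share more than one weakness, the pattern is a pseudoplane. The lines and points of a finite projective plane are an instance.

Both notions are borrowed from model theory, where ladders witness instability and pseudoplanes witness that a stable theory is not one-based [Pil96]. We use no results from that subject.

A pattern is *nested* if the neighborhoods of its environments are totally ordered by inclusion. It is a *forest* if it has no cycle.

**Lemma 1.** *A ladder of length $q$ contains every nested pattern with $q$ vertices. A pseudoplane of order at least $q+2$ contains every forest with $q$ vertices.*

*Proof.* The vertices of a nested pattern can be ordered so that an environment is adjacent to exactly the players that follow it. Map the vertex in position $i$ to $A_i$ or $B_i$, according to its side.

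Given a forest, add a new environment and a new player, adjacent to each other. Join one vertex of each old component to the new vertex on the opposite side. The result is a tree with $q+2$ vertices that contains the forest. We embed this tree one leaf at a time. To attach a leaf to an embedded vertex $x$, we need an unused neighbor of $x$ that is adjacent to no other embedded vertex. Since there are no squares, each other embedded vertex rules out at most one neighbor of $x$. So a choice remains. ∎

## 3 Background in Algorithmic Information Theory

We use prefix-free complexity $K$, and we put $\mathbf m(x)=2^{-K(x)}$ and $I(A:B)=K(B)-K(B|A)$ [LV08]. The complexity $K(G)$ of a game is that of a program that enumerates its two spaces and decides, or enumerates, its interactions. Logarithms are binary. In error terms and polylogarithmic factors, $\log x$ means $\log\max(x,2)$.

For an environment with $W_A\neq\emptyset$, let

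$$\kappa(A)=\min_{B\in W_A}K(B),\qquad k(A)=\min\{k\in\mathbb N:\mathbf m(W_A)>2^{-k}\}.$$

We call $k(A)$ the *difficulty* of $A$. It satisfies $1\le k(A)\le\kappa(A)+1$. The next lemma says that it is essentially the least information that a successful player has about $A$.

**Lemma 2 ([Lev16]).** *Let $G$ be enumerable and $k=k(A)$.*

*(a) Some $B\in W_A$ has $I(A:B)<k$.*

*(b) Every $B\in W_A$ has $k\le I(A:B)+K(G)+O(\log k)$.*

*Proof.* If (a) failed, then $\sum_{B\in W_A}2^{-K(B|A)}\ge2^k\mathbf m(W_A)>1$, which is impossible. For (b), given $A$, $G$ and $k$, enumerate from below the restriction of $2^{k-1}\mathbf m$ to $W_A$, stopping if its sum would exceed 1. For $k=k(A)$ this never happens. The conditional Coding Theorem gives $K(B|A)\le K(B)-k+K(G)+O(\log k)$. ∎

A class of games *has factor* $c\ge1$ if all its games $G$ and all interacting pairs $A,B$ satisfy

$$\kappa(A)\le c\,I(A:B)+O(\log K(A)+\log K(B)+K(G)),\tag{1}$$

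with a constant that depends only on the class. Factor 1 is the precision proposed in [EB11] for their Theorem 3. Plain and prefix-free complexity are interchangeable at this precision.

Our upper bounds are stronger than (1). The two logarithms are replaced by $\log k(A)$, and $k(A)$ is controlled by Lemma 2(b). Each bound is first proved with $k(A)$ in place of $I(A:B)$. If $2^q$ players of complexity at most $r$ interact with $A$, then $k(A)\le r-q+1$. So the bounds also apply to the setting of Theorem 4 of [EB11].

We obtain simple players by enumeration. Suppose that from $G$ and a parameter $y$ we can enumerate at most $N$ players, one of which interacts with $A$. Describing that player by its position gives

$$\kappa(A)\le\log N+K(G)+K(y)+O(\log\log N).\tag{2}$$

It is convenient to lay the prior out on the unit interval. Enumerate the rational increments of $\mathbf m(B)$, for $B\in\mathcal B$, and allot them consecutive half-open intervals starting at 0. This defines a map $\phi:[0,\omega)\to\mathcal B$, with $\omega\le1$, such that $\phi^{-1}(B)$ has measure $\mathbf m(B)$. For each $y<\omega$, the map is known on $[0,y)$ after finitely many steps.

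## 4 Player Selection

In this section the game is decidable. A *selection procedure of cost $f$* receives an integer $r\ge1$ and a rational probability distribution $\nu$ on finitely many players. It enumerates at most $f(r)$ players, so that every environment with $\nu(W_A)\ge1/r$ interacts with one of them. It need not halt. It sees environments one at a time, and it cannot withdraw a selection.

We pass from a known distribution to the universal prior by the dyadic strategy of [VV10], also presented in [VS17].

**Lemma 3.** *Suppose there is a selection procedure of cost $f$, with $f(r)/r$ nondecreasing. Given $k$, one can enumerate at most $(k+1)f((k+1)2^{k+1})$ players, so that every environment with $\mathbf m(W_A)>2^{-k}$ interacts with one of them.*

*Proof.* For $1\le i\le k+1$, consider the $2^i$ dyadic intervals of length $2^{-i}$. Once $\phi$ is known on such an interval $J$, start the procedure with $r_i=(k+1)2^{k+1-i}$ and the image under $\phi$ of the uniform distribution on $J$. The total cost is at most $\sum_i2^if(r_i)\le\sum_if(2^ir_i)$, which is the stated bound.

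Let $\mathbf m(W_A)>2^{-k}$, and let $y$ be the largest multiple of $2^{-k-1}$ strictly below $\omega$. Then $\phi^{-1}(W_A)\cap[0,y)$ has measure more than $2^{-k-1}$. The interval $[0,y)$ is a union of at most $k+1$ of our intervals. One of them, say of length $2^{-i}$, meets $\phi^{-1}(W_A)$ in measure at least $2^{-k-1}/(k+1)=2^{-i}/r_i$. Its procedure selects a member of $W_A$. ∎

The first procedure groups similar environments and chooses players so that repeated failures within a group form a ladder. Ladders are also used to bound the length of an iterative process in [AAD+23]. Our grouping is an online relative of Welzl's spanning paths [Wel88], and the packing estimate is Dudley's [Dud78].

**Lemma 4.** *A game with growth $(a,d)$ and no ladder longer than $t\ge1$ has a selection procedure of cost $(c_0z\log^2z)^d$, where $z=2ad^2rt$ and $c_0$ is an absolute constant. The procedure does not depend on $a$, $d$ or $t$.*

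*Proof.* Define the distance between environments $A$ and $A'$ as $\nu(W_A\triangle W_{A'})$. Go through the environments, and *accept* $A$ if $\nu(W_A)\ge1/r$ and no player selected so far interacts with $A$. We select one member of $W_A$ for each accepted $A$, so it suffices to bound the number of acceptances.

The accepted environments are partitioned into ordered lists. The *length* of a list is the sum of the distances between its consecutive members. If a list has length below $1/r$, then some player in the support of $\nu$ interacts with all its members. Indeed, the players of the first member have weight at least $1/r$, and any of them that fails against another member lies in the symmetric difference of a consecutive pair.

The first accepted environment forms a list by itself, and we select any of its players. Each later one is inserted directly after a nearest previously accepted environment. There are two cases.

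1. The list still has length below $1/r$. Select a player that interacts with all its members.
2. The list now has length $\ell\ge1/r$. Select any player of the new environment and *retire* the list. Cut it into new lists according to the value of $\lfloor2rx\rfloor$, where $x$ is the distance of a member from the start, measured along the list.

Consider the first $T\ge2$ acceptances. For $i\ge2$, let $\delta_i$ be the distance from the $i$th accepted environment to its nearest predecessor, and let $L=\sum_i\delta_i$. By the triangle inequality, inserting this environment increases the length of its list by an amount between 0 and $2\delta_i$.

Every list is created with length below $1/(2r)$. A list retired at length $\ell$ has therefore grown by at least $\ell/2$. It is cut into at most $2r\ell+1\le3r\ell$ pieces. Hence at most $1+12rL$ lists are ever created.

Let $A_1,\dots,A_u$ be the insertions of the first kind into one list, in order of time, and let $B_1,\dots,B_u$ be the corresponding selections. If $i\le j$, then $A_i$ interacts with $B_j$ by the choice of $B_j$. If $i>j$, it does not, because $A_i$ was accepted. This is a ladder, so $u\le t$. Each list thus receives at most $t+1$ insertions, and

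$$T\le1+(t+1)(1+12rL).\tag{3}$$

It remains to bound $L$. Suppose that the $u$th largest of the $\delta_i$ is $\delta>0$. Then $u$ accepted environments are pairwise at distance at least $\delta$. Draw $m=\lceil2\ln T/\delta\rceil\le4\ln T/\delta$ players independently from $\nu$. Since $\binom T2e^{-\delta m}<1$, some outcome distinguishes all these environments. Thus $u\le(am)^d$, which gives $\delta\le4au^{-1/d}\ln T$. Using $u^{-1/d}\le T^{1-1/d}/u$ and summing, we get

$$L\le4a\,T^{1-1/d}\,(1+\ln T)\ln T.$$

With (3), this yields $T^{1/d}=O(art\log^2T)$. So $y=T^{1/d}$ satisfies $y=O(z\log^2y)$, and hence $y=O(z\log^2z)$. ∎

This cost is about $r^d$, whereas factor 1 calls for a cost nearly linear in $r$. The second procedure applies Lemma 4 only inside a few sets $W_A$, where a small parameter suffices. If too many such sets were needed, a random sample of them would contain a pseudoplane. Sampling and deletion are used in a similar way in [DGH+23].

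**Lemma 5.** *Let $1\le d\le t$ and $\Delta\ge1$ be integers. Suppose a game has VC dimension at most $d$, no ladder longer than $t$, and no pseudoplane of order above $\Delta$. Then it has a selection procedure, computable from the game and $\Delta$, of cost*

$$r\,(2t\Delta\log r)^{O(d)}.$$

*For a given $r$, only pseudoplanes of size at most $16\Delta r$ need to be excluded.*

*Proof.* Let $g=2\Delta+2$. For each integer $u\ge0$ with $2^u<2r$, we treat separately the environments with $2^{-u}\le\nu(W_A)<2^{1-u}$. Put

$$\ell=u+2,\qquad\eta=\frac1{32g^4\ell}.$$

Go through these environments, and call $A$ a *center* if $\nu(W_A\cap W_{A'})<\eta2^{-u}$ for every earlier center $A'$. For each center $A'$, start the procedure of Lemma 4 with parameter $2/\eta$ and with $\nu$ conditioned on $W_{A'}$.

Every environment $A$ in this range has $\nu(W_A\cap W_{A'})\ge\eta2^{-u}$ for some center $A'$, possibly $A$ itself. The conditional probability of $W_A$ is then at least $\eta/2$. So a member of $W_A$ is selected.

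We claim that there are fewer than $T=2g2^u$ centers. Suppose instead that $W_1,\dots,W_T$ are the sets of $T$ centers. The *depth* of a player is the number of these sets that contain it. The average depth under $\nu$ is at least $2g$, and players of depth below $g$ contribute less than $g$ to this average. The other depths lie in the $\ell$ ranges $[h,2h)$, with $h=g,2g,4g,\dots,T$. For one such $h$, the set $Y$ of players with depth in $[h,2h)$ contributes at least $g/\ell$.

Let $p=g/h$, so that $\nu(Y)\ge p/(2\ell)$. Let $\mu$ be $\nu$ conditioned on $Y$. Then

$$\mu(W_i\cap W_j)\le\frac{2\ell\eta2^{-u}}p\quad(i\ne j),\qquad\sum_{i<j}\mu(W_i\cap W_j)\le2h^2.\tag{4}$$

The second inequality holds because the sum is the expected number of pairs of sets that contain a $\mu$-random player.

We form a random interaction matrix. Each of the $T$ centers is kept as a row independently with probability $p$. The columns are $m=pT$ independent draws from $\mu$; note that $m$ is an integer and $m\le T$. The expected number of rows is $m$, and the expected number of ones in each column is at least $g$. By (4), the expected number of squares that use a given column is at most

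$$mp^2\sum_{i<j}\mu(W_i\cap W_j)^2\le pT\cdot p^2\cdot\frac{2\ell\eta2^{-u}}p\cdot2h^2=8g^3\ell\eta=\frac1{4g}.$$

Condition on the drawn players and on the presence of the two rows of a particular square. The column then has at most $2+2hp\le4g$ ones in expectation. Summing over the possible squares, deleting a column whenever it lies in a square costs at most one 1 per column in expectation.

After all these deletions, the expected number of ones is at least $m(g-1)>2m\Delta$. The expected total number of rows and columns is at most $2m$. So in some outcome, the number of ones exceeds $\Delta$ times the total number of rows and columns. Repeatedly delete any row or column with at most $\Delta$ ones. This preserves the strict inequality, so a nonempty matrix remains. It has no square, and each row and column has more than $\Delta$ ones. Its columns are distinct players, since two equal columns with at least two ones would form a square. We have found a pseudoplane of order above $\Delta$ and size at most $T\le16\Delta r$. This contradiction proves the claim.

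Over all $u$, there are fewer than $8gr$ centers. Each starts the procedure of Lemma 4 with a parameter at most $64g^4(\log r+3)$. Since the game has growth $(2,d)$ and $d\le t$, each run selects $(2t\Delta\log r)^{O(d)}$ players. ∎

## 5 Superfluous Information and Interaction Complexity

We first show that bounded ladders and bounded pseudoplanes allow all superfluous information to be removed. The environment may take arbitrarily long to compute, and it may carry any amount of information about the halting problem.

**Theorem 1.** *Let $1\le d\le t$ and $\Delta\ge1$ be integers. Let $G$ be a decidable game with VC dimension at most $d$, no ladder longer than $t$, and no pseudoplane of order above $\Delta$. If $B$ interacts with $A$, then so does a player $B'$ with*

$$K(B')\le I(A:B)+O(s),\qquad s=d\log\big(t\Delta\,k(A)\big)+K(G).$$

*The constant is absolute, and one may always take $d=t$.*

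*Proof.* Let $k=k(A)$. By Lemmas 3 and 5, from $G$, $k$ and $\Delta$ we can enumerate at most $2^k(2t\Delta k)^{O(d)}$ players, including a member of $W_A$. By (2), $\kappa(A)\le k+O(s)$. Apply Lemma 2(b). ∎

The proof excludes only pseudoplanes of size at most $\Delta2^{2k+5}$. So if ladders are bounded and pseudoplanes of size $n$ have order $O(\log^{O(1)}n)$, we can take $\Delta=(2k)^{O(1)}$. The error is then still $O(\log k+K(G))$.

With no restriction on pseudoplanes, superfluous information can be removed up to a constant factor.

**Theorem 2.** *Let $G$ be a decidable game with growth $(a,d)$ and no ladder longer than $t$. If $B$ interacts with $A$, then so does a player $B'$ with*

$$K(B')\le d\,\big(I(A:B)+\log t\big)+O(s),\qquad s=\log k(A)+\log\log t+K(G).$$

*The constant depends only on $a$ and $d$.*

*Proof.* Lemmas 3 and 4, together with (2), give $\kappa(A)\le d(k(A)+\log t)+O(s)$. Apply Lemma 2(b). ∎

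For lower bounds we turn a pattern into a game by removing players as they are found to be simple. For a complete bipartite graph, this gives the set of incompressible strings considered in [EL11, Lev16].

**Lemma 6.** *Let $\Gamma$ be a pattern of size at most $2^n$, let $i$ be an integer, and let $b\ge1$. Suppose that whenever fewer than $2^i$ vertices are deleted from each side, some remaining environment vertex has at least $b$ remaining neighbors. Then there is a decidable game $G$, with $K(G)\le K(\Gamma,i,n)+O(1)$, all of whose patterns are subgraphs of $\Gamma$. It has an interacting pair $A,B$ with*

$$\kappa(A)\ge i,\qquad I(A:B)\le n-\log b+O(\log n),\qquad K(A),K(B)\le n+K(G)+O(\log n).$$

*Proof.* Name the player vertices by strings $v$ of length $n$, and let the players be the singletons $\{v\}$. Interaction is intersection. Enumerate the set $P$ of player vertices with $K(\{v\})<i$. It has fewer than $2^i$ elements.

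We issue an environment at the start, and again whenever the latest environment contains an enumerated member of $P$. To issue one, delete the enumerated members of $P$ and the environment vertices already used. Choose a remaining environment vertex of largest remaining degree, and issue the set of its remaining neighbors.

Each issue after the first is caused by a new member of $P$. So fewer than $2^i$ vertices are deleted from each side, and every issued set has at least $b$ elements. Every pattern of the game is a subgraph of $\Gamma$.

The last environment $A$ is disjoint from $P$, so $\kappa(A)\ge i$. Also $\mathbf m(W_A)\ge b\,2^{-n-O(\log n)}$, and Lemma 2(a) supplies $B$. Finally, $A$ is described by $G$ and its serial number, and $B$ by a string of length $n$. ∎

Call a class $\mathcal C$ of patterns *monotone* if it is nonempty, enumerable, and closed under isomorphism and subgraphs. Let $\mathrm{ex}(n)$ be the largest number of edges in a member of size at most $n$. We show that dense members force a large factor.

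**Theorem 3.** *Let $\mathcal C$ be monotone. If the decidable games whose patterns all lie in $\mathcal C$ have factor $c$, then $\mathrm{ex}(n)=O(n^{2-1/c}\log^{O(1)}n)$.*

*Proof.* Suppose $\mathrm{ex}(2^j)\ge2^{j+e}$ for integers $1\le e\le j$. It suffices to prove $e\le(1-1/c)j+O(\log j)$. Take the first member of $\mathcal C$ that witnesses the assumption. It has complexity $O(\log j)$, and it has a nonempty subgraph of minimum degree at least $2^{e-1}$.

We make this subgraph nearly regular by Pyber's argument [Pyb85]. Write $N(\cdot)$ for neighborhoods. The larger side $X$ satisfies $|N(X)|\le|X|$. Take a minimal nonempty $X_1\subseteq X$ with this property. Then $|N(X_1)|=|X_1|$, and Hall's theorem gives a perfect matching between these two sets. Remove the edges of the matching and repeat, with $X_1$ in place of $X$. Each step lowers the degrees on this side by one. So we obtain $2^{e-1}$ edge-disjoint matchings with nested vertex sets.

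For some $0\le i\le j$, there are $q\ge2^{e-1}/(j+1)$ of these matchings whose numbers of edges lie in $[2^i,2^{i+1})$. Their union $\Gamma$ has size below $2^{i+1}$, maximum degree at most $q$, and at least $q2^i$ edges. Deleting fewer than $2^{i-2}$ vertices from each side leaves at least $q2^{i-1}$ edges. So some remaining environment vertex has degree at least $\lceil q/4\rceil$.

All these choices can be made effectively. Lemma 6 therefore gives a game with $K(G)=O(\log j)$, and a pair of complexity $O(j)$ with

$$\kappa(A)\ge i-2,\qquad I(A:B)\le i-e+O(\log j).$$

By (1), $i\le c(i-e)+O(\log j)$. Since $i\le j$ and $c\ge1$, the required bound follows. ∎

We can now classify the classes given by forbidden patterns.

**Theorem 4.** *Let $\mathcal F$ be a finite set of patterns, and consider the decidable games that contain no member of $\mathcal F$.*

*(a) If $\mathcal F$ has a nested member and a member that is a forest, the class has factor 1. In fact $\kappa(A)\le I(A:B)+O(\log k(A)+K(G))$ for all interacting pairs.*

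*(b) If $\mathcal F$ has a nested member but no forest, the class has a finite factor, and the infimum of its factors is greater than 1.*

*(c) If $\mathcal F$ has no nested member, the class has no factor. For every $n\ge1$ it has a game with $K(G)=O(\log n)$ and an interacting pair with*

$$I(A:B)=O(\log n),\qquad\kappa(A)\ge n-1,\qquad K(A),K(B)\le n+O(\log n).$$

*Proof.* (a) By Lemma 1, the lengths of ladders and the orders of pseudoplanes are bounded in terms of $\mathcal F$. Apply Theorem 1.

(b) Ladders have length at most some $t\ge1$, so the games have growth $(2,t)$. Theorem 2 gives factor $t$.

For the lower bound, let $q$ be the largest number of vertices in a member of $\mathcal F$. Let $\mathcal C$ be the monotone class of patterns with no cycle of length at most $q$. Every member of $\mathcal F$ has such a cycle, so games with patterns in $\mathcal C$ avoid $\mathcal F$. By Erdős's construction of graphs of large girth [Erd59], this class has $\mathrm{ex}(n)=\Omega(n^{1+\gamma})$ for some $0<\gamma<1$. Theorem 3 shows that every factor is at least $1/(1-\gamma)$.

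(c) Apply Lemma 6 to the complete pattern with $2^n$ vertices on each side, with $i=n-1$ and $b=2^{n-1}$. The issued environments form a decreasing sequence of sets. Every pattern of the game is therefore nested, and the game avoids $\mathcal F$. ∎

Finiteness of $\mathcal F$ was used only for the lower bound in (b). For an arbitrary set of forbidden patterns, a finite factor exists exactly when one of them is nested.

*Example 3 (Both Terms Are Needed).* The games in (c) have $d=\Delta=1$ and $t\le2^n$, while $\kappa(A)-I(A:B)\ge n-O(\log n)$. Patterns with no square have $\mathrm{ex}(n)=\Theta(n^{3/2})$ [KST54]. For them, the proof of Theorem 3 gives games with $d\le t\le2$ and $\Delta\le2^j$, while $\kappa(A)-I(A:B)\ge j/2-O(\log j)$. So Theorem 1 needs error terms of order both $\log t$ and $\log\Delta$.

*Example 4 (Optimal Factor).* Fix an integer $d\ge2$, and let $\mathcal C$ consist of the patterns in which any $d$ players have at most $d!$ common environments. Its ladders are shorter than $d!+d$. On $m$ players there are at most $(m+1)^{d-1}+d!\binom md$ different neighborhoods, so its games have growth $(3,d)$. Norm graphs give $\mathrm{ex}(n)=\Omega(n^{2-1/d})$ [KRS96]. By Theorem 3, the coefficient $d$ of $I(A:B)$ in Theorem 2 cannot be lowered.

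## 6 Enumerable Games

We now allow the elements of the sets to be enumerated, as in the extension of the covering lemma considered in [EB11]. A missing interaction may appear later, so an observed ladder or pseudoplane is no longer reliable. We use a greedy rule that counts only interactions that have already appeared.

**Lemma 7.** *Let $X_1,\dots,X_T$ be sets of measure $\epsilon>0$ in a probability space. For each $j$, let $x_j$ be a point of $X_j$ that lies in as many of $X_1,\dots,X_j$ as possible. Then at least $\epsilon T^2/2$ pairs $i\le j$ satisfy $x_j\in X_i$.*

*Proof.* Write $|X|$ for measure. The point $x_j$ lies in at least as many of these sets as an average point of $X_j$. So the number of pairs is at least

$$\frac1\epsilon\sum_{i\le j}|X_i\cap X_j|\ge\frac1{2\epsilon}\int\Big(\sum_i\mathbf 1_{X_i}\Big)^2\ge\frac{\epsilon T^2}2.\qquad∎$$

For monotone classes, this rule matches the lower bound of Theorem 3.

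**Theorem 5.** *Let $\mathcal C$ be monotone and $c\ge1$. The following are equivalent.*

*(a) The enumerable games whose patterns all lie in $\mathcal C$ have factor $c$.*

*(b) The decidable games whose patterns all lie in $\mathcal C$ have factor $c$.*

*(c) $\mathrm{ex}(n)=O(n^{2-1/c}\log^{O(1)}n)$.*

*Proof.* Clearly (a) implies (b), and (b) implies (c) by Theorem 3. Assume (c), fix $k$, and let $\epsilon=2^{-k}$.

Enumerate the game and the map $\phi$, revisiting each environment infinitely often. Accept $A$ when it is not known to interact with a selected player and the known part of $\phi^{-1}(W_A)$ has measure at least $\epsilon$. At the $j$th acceptance, let $X_j$ be a finite union of rational intervals of measure $\epsilon$ inside this known part. Choose $x_j$ as in Lemma 7, and select $\phi(x_j)$. Every environment with $\mathbf m(W_A)>2^{-k}$ eventually interacts with a selected player.

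The accepted environments are distinct, and so are the selected players. After $T$ acceptances, Lemma 7 therefore gives $\epsilon T^2/2\le\mathrm{ex}(T)$. By (c), $\log T\le ck+O(\log k)$. Taking $k=k(A)$, we obtain (a) from (2) and Lemma 2(b). ∎

Thus, if $\mathrm{ex}(n)=n^{\alpha+o(1)}$ with $1\le\alpha<2$, the infimum of the factors is exactly $1/(2-\alpha)$. For the games of Example 2 it is 2.

The enumerable games that admit some factor also have a simple description. Call a pattern *almost complete* if all its environments, with at most one exception, interact with all its players.

**Theorem 6.** *Let $\mathcal F$ be any set of patterns. The enumerable games that contain no member of $\mathcal F$ have a finite factor if and only if $\mathcal F$ has an almost complete member. Otherwise they fail as in Theorem 4(c).*

*Proof.* Suppose $\mathcal F$ has no almost complete member. Modify the game of Theorem 4(c) by naming environments by their serial numbers. When a new environment is issued, add all strings of length $n$ to the previous one. Every pattern of the resulting enumerable game is almost complete. The last set is unchanged, so the estimates of Lemma 6 still hold.

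Now suppose $\mathcal F$ has an almost complete member. Then for some constant $N$, no game in the class contains the following pattern $H_N$: there are $N$ environments that all interact with $2N$ players, and one more environment that interacts with exactly $N$ of these players.

Fix $k$, and let $\epsilon=2^{-(k+1)N}$. Enumerate the game and $\phi$ as before. Select each player as soon as its known weight reaches $2^{-k}/(2N)$. There are at most $2N2^k$ such players.

Suppose that $A$ is not known to interact with a selected player, and that the known part of $\phi^{-1}(W_A)$ has measure at least $2^{-k}$. Consider the points of $[0,1)^N$ whose coordinates lie in this part and represent $N$ distinct players. They have measure at least $\epsilon$, since each successive coordinate can be chosen from a set of measure at least $2^{-k-1}$. Let $X$ be a finite union of rational boxes of measure $\epsilon$ consisting of such points.

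We *skip* $A$ permanently if some $N$ earlier sets $X_i$ all contain both an earlier point $x_l$ and a common point of $X$. Otherwise we accept $A$. At the $j$th acceptance we put $X_j=X$, choose $x_j$ as in Lemma 7, and select its $N$ players.

A skipped environment must interact with one of the players of $x_l$. If it did not, it would form $H_N$ with the $N$ accepted environments, the players of $x_l$, and the players of the common point of $X$. So every environment with $\mathbf m(W_A)>2^{-k}$ interacts with a selected player.

After $T$ acceptances, let $e_i$ be the number of $j\ge i$ with $x_j\in X_i$. For $l<j$, at most $N-1$ sets $X_i$ with $i<j$ contain both $x_l$ and $x_j$. Counting as in [KST54], we get $\sum_i\binom{e_i}2\le(N-1)\binom T2$, and hence $\sum_ie_i^2\le NT^2$. By Lemma 7 and the Cauchy–Schwarz inequality,

$$(\epsilon T^2/2)^2\le\Big(\sum_ie_i\Big)^2\le NT^3.$$

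So $T\le4N/\epsilon^2$, and $O(2^{2Nk})$ players are selected in all. By (2) and Lemma 2(b), the class has factor $2N$. ∎

## 7 Future Work: Exact Factors

We have not determined the best factor in Theorem 4(b) for every $\mathcal F$. By Theorem 5, doing so would include finding the Turán exponents of all bipartite graphs. For enumerable games, we have characterized factor 1 only for monotone classes. We do not know whether forbidding one almost complete pattern and one forest is always enough. Our results also bound only the description length of the replacement player, and say nothing about the time needed to find it.

## 8 Conclusions

We studied when a successful agent can be replaced by one whose complexity is only its information about the environment. In decidable games this is possible for every environment once ladders and pseudoplanes are bounded (Th. 1). Bounded ladders alone give a constant factor (Th. 2). Every class defined by finitely many forbidden patterns falls into one of three cases, which can be read off from those patterns (Th. 4). For monotone classes the optimal factor is determined by the Turán exponent, whether interaction is decidable or only enumerable (Th. 3, Th. 5). A class of enumerable games defined by forbidden patterns has a finite factor exactly when one of those patterns is almost complete (Th. 6).
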